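\documentclass[journal,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lR}{l_{\mathrm{R}}}
\newcommand{\lM}{l_{\mathrm{M}}}
\newcommand{\LM}{L_{\mathrm{M}}}
\newcommand{\rM}{\rho_{\mathrm{M}}}

\begin{document}

\title{\LARGE\bf A Short Proof of a Stability Criterion for Networked Control under Random and Malicious Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Cetinkaya, Ishii, and Hayakawa on event-triggered control of a discrete-time linear plant over a lossy channel. It concerns a given loss process whose long-run failure ratio is almost surely at most $\rho$, and a positive-definite quadratic function that is multiplied by at most $\beta<1$ in a closed-loop step and by at most $\varphi\geq1$ in an open-loop step. It asserts almost sure asymptotic stability when $\beta^{1-\rho}\varphi^{\rho}<1$. Under the same hypotheses, we obtain both stability and convergence from one inequality: the sum of the squared state norms is at most the initial squared norm times a random series, which converges by the root test. We also give a short derivation of the failure ratio for Markov losses combined with rate-limited attacks. Finally, we let the losses vary with the initial state. The ratio condition is then insufficient for stability, but a summable tail bound that is uniform in the initial state can replace it.
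\end{abstract}

\section{Introduction}

A feedback loop that is closed over a network loses packets by accident, and it may also lose them to an adversary. Accidental losses are commonly described by Bernoulli or Markov processes \cite{survey}. An adversary need not follow any known distribution, and is more naturally described by a limit on how much of the communication it can block \cite{depersis}.

Cetinkaya, Ishii, and Hayakawa \cite{source} brought the two descriptions together through the long-run ratio of failed transmissions. Their main result, \cite[Theorem~3.5]{source}, shows that an event-triggered controller achieves almost sure asymptotic stability if this ratio is small enough relative to the growth and decay factors of a quadratic function. No independence, Markov property, or ergodicity is required. Earlier almost sure results for loops without event-triggering appear in \cite{kellett,lemmon}.

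The proof in \cite{source} first bounds the quadratic function at the transmission attempts by a random product that tends to zero. Most of its length is then spent on stability. Convergence of the product is converted into a probability estimate beyond a cutoff index, and a separate estimate handles the times between attempts. The trajectory is split at the cutoff, each part yields its own radius for the initial state, and the two parts are recombined. The preliminary version \cite[Theorem~3.2]{prelim} and the later result on switched systems \cite[Theorem~2.4]{switched} proceed in the same way, while \cite[Theorem~2.3]{multihop} relies on the analysis in \cite{source}. We know of no simpler proof of the theorem in the literature.

In this paper, we keep the product of \cite{source} and \emph{sum} it. The root test shows that the sum is finite, and the sum bounds $\sum_t\|x(t)\|^2$. The terms of a convergent nonnegative series tend to zero and are bounded by its value. These two facts give convergence and stability, respectively. The cutoff index, the separate estimate between attempts, and the splitting of the trajectory are no longer needed. The only probabilistic fact we use is that $\PP[S>c]\to0$ as $c\to\infty$ for an almost surely finite random variable $S$.

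The tools are classical, and our contribution is the shorter argument. Chatterjee and Liberzon \cite{chatterjee} deduce convergence of randomly switched systems from the finiteness of an integral along the trajectory, which they obtain through expectations. Here the sum is estimated on each sample path, since the hypotheses provide no moment bounds. Absorbing a transient into a finite random constant is standard in the theory of random dynamical systems \cite{arnold}.

Section~\ref{sec:problem} sets up the problem and shows how the failure ratio is found for the loss models of \cite{source}. Section~\ref{sec:main} contains the theorem and its complete proof, which uses no other result of this paper or of \cite{source}. Section~\ref{sec:attacker} treats attackers who adapt to the initial state. An example and concluding comments follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

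Throughout, $\NN=\{1,2,\ldots\}$, $\NN_0=\NN\cup\{0\}$, and $\|\cdot\|$ is the Euclidean norm. Probability and expectation are written $\PP[\cdot]$ and $\EE[\cdot]$. Inequalities between symmetric matrices refer to the semidefinite order.

\section{Networked Control Problem and Packet Loss Models}\label{sec:problem}

This section recalls the setting of \cite{source}.

\subsection{Plant and Controller}

The plant has state $x(t)\in\RR^n$ and input $u(t)\in\RR^m$, and evolves as
\begin{align}
x(t+1)=Ax(t)+Bu(t),\quad x(0)=x_0,\quad t\in\NN_0.\label{eq:plant}
\end{align}
It tries to exchange packets with the controller at integer times $0=\tau_0<\tau_1<\cdots$. We write $l(k)=1$ if the attempt at $\tau_k$ fails and $l(k)=0$ if it succeeds. With a gain $K\in\RR^{m\times n}$, the applied input is
\begin{align}
u(t)=(1-l(k))Kx(\tau_k),\quad \tau_k\leq t<\tau_{k+1}.\label{eq:input}
\end{align}

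\subsection{Characterization of the Losses}

Let $L(k)\triangleq\sum_{i=0}^{k-1}l(i)$ count the failures among the first $k$ attempts, so that $L(0)=0$. The main theorem asks only the following of the network.

\begin{assumption}\label{as:ratio}
The binary-valued process $\{l(k)\}_{k\in\NN_0}$ is given, in the sense that its distribution does not vary with $x_0$. For a scalar $\rho\in[0,1]$, it satisfies
\begin{align}
\limsup_{k\to\infty}\frac{L(k)}{k}\leq\rho\quad\text{almost surely}.\label{eq:ratio}
\end{align}
\end{assumption}

The first sentence makes explicit a convention that the proof in \cite{source} also uses, when it chooses its cutoff index independently of $x_0$. Example~\ref{ex:counter} shows that the theorem is false without it.

The remainder of this section explains how to verify (\ref{eq:ratio}) and is not needed for Section~\ref{sec:main}. In \cite{source}, the two causes of failure are combined as
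\begin{align}
l(i)=\max\{\lR(i),\lM(i)\},\quad i\in\NN_0.\label{eq:combined}
\end{align}
The random losses $\lR$ form a possibly time-inhomogeneous Markov chain on $\{0,1\}$, all of whose transition probabilities into the state $1$ are at most $p_1\in(0,1)$. The attacks $\lM$ form a binary-valued process, and we put $\LM(k)\triangleq\sum_{i=0}^{k-1}\lM(i)$. The next estimate uses the exponential moment argument of Hoeffding and Azuma \cite{hoeffding,azuma}, and takes the place of the appendix of \cite{source}.

\begin{proposition}\label{prop:loss}
Consider the model (\ref{eq:combined}) and let $\rM\in[0,1]$. Set $\rho_*\triangleq p_1+(1-p_1)\rM$ if $\lR$ and $\lM$ are independent, and $\rho_*\triangleq p_1+\rM$ in general. Then, for $s\in(0,1]$ and $k\in\NN$,
\begin{align}
\PP[L(k)>(\rho_*+2s)k]\leq\PP[\LM(k)>\rM k]+e^{1-s^2k}.\label{eq:tail}
\end{align}
\end{proposition}

\begin{IEEEproof}
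In the general case, let $w(i)\triangleq1$ and let $\mathcal G_i$ be the $\sigma$-algebra generated by $\lR(0),\ldots,\lR(i-1)$. In the independent case, let $w(i)\triangleq1-\lM(i)$ and add the whole process $\lM$ to the generators of $\mathcal G_i$. Put $d(i)\triangleq w(i)(\lR(i)-p_1)$ and $D(k)\triangleq\sum_{i=0}^{k-1}d(i)$. In both cases,
\begin{align*}
l(i)\leq\lM(i)+w(i)\lR(i)=\lM(i)+p_1w(i)+d(i).
\end{align*}
Hence $L(k)\leq\rho_*k+D(k)$ whenever $\LM(k)\leq\rM k$, and it suffices to show $\PP[D(k)>2sk]\leq e^{1-s^2k}$.

The variables $w(i)$ and $D(i)$ are $\mathcal G_i$-measurable, and $|d(i)|\leq1$. For $i\geq1$, the Markov property (with independence, where assumed) gives $\EE[d(i)\mid\mathcal G_i]\leq0$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, we obtain $\EE[e^{sd(i)}\mid\mathcal G_i]\leq e^{s^2}$ for $i\geq1$. Successive conditioning and $e^{sd(0)}\leq e$ yield $\EE[e^{sD(k)}]\leq e^{1+s^2k}$. By Markov's inequality, $\PP[D(k)>2sk]\leq e^{-2s^2k}e^{1+s^2k}$, as required.
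\end{IEEEproof}

Suppose, as in \cite{source}, that $\sum_k\PP[\LM(k)>\rM k]<\infty$. An example is an attacker with the budget
\begin{align}
\LM(k)\leq\kappa+k/\tau\quad\text{almost surely},\quad k\in\NN,\label{eq:budget}
\end{align}
where $\kappa\geq0$ and $\tau>1$: if $\rM>1/\tau$, all terms with $k\geq\kappa/(\rM-1/\tau)$ vanish. For $\rho_*<\rho\leq1$, taking $s=(\rho-\rho_*)/2$ in (\ref{eq:tail}) gives $\sum_k\PP[L(k)>\rho k]<\infty$, and the Borel--Cantelli lemma yields (\ref{eq:ratio}).

This recovers Lemmas~2.1 and~2.3 and Propositions~2.4 and~2.5 of \cite{source}. In the independent case, the threshold there is $p_1+p_0\rM$, where $p_0$ bounds the transition probabilities into the state $0$. Since $p_0\geq1-p_1$, our $\rho_*$ is no larger.

\section{Event-Triggered Control}\label{sec:main}

The attempt times are generated by the rule of \cite{source}. Given a positive-definite matrix $P\in\RR^{n\times n}$, $\beta\in(0,1)$, and $\theta\in\NN$, let $V(x)\triangleq x^{\mathrm T}Px$ and
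\begin{align}
\tau_{k+1}\triangleq\min\big\{&t\in\NN,\ t>\tau_k\colon\ t\geq\tau_k+\theta\ \text{ or}\nonumber\\
&V(Ax(t)+Bu(\tau_k))>\beta V(x(\tau_k))\big\}.\label{eq:trigger}
\end{align}
In particular, $1\leq\tau_{k+1}-\tau_k\leq\theta$. We write $\nu\triangleq\lambda_{\max}(P)/\lambda_{\min}(P)$ for the condition number of $P$.

\subsection{Stability Analysis}

\begin{definition}
The zero solution of (\ref{eq:plant}), (\ref{eq:input}), (\ref{eq:trigger}) is \emph{almost surely stable} if to each pair $\epsilon,\bar p>0$ there corresponds a $\delta>0$ with
\begin{align}
\PP\big[\sup_{t\in\NN_0}\|x(t)\|>\epsilon\big]<\bar p\quad\text{whenever }\|x_0\|<\delta.\label{eq:stable}
\end{align}
It is \emph{almost surely asymptotically stable} if, in addition, $x(t)\to0$ almost surely for every $x_0$.
\end{definition}

\begin{theorem}[{\cite[Theorem~3.5]{source}}]\label{thm:main}
Let Assumption~\ref{as:ratio} hold. Suppose that $K\in\RR^{m\times n}$, a positive-definite $P\in\RR^{n\times n}$, $\beta\in(0,1)$, and $\varphi\in[1,\infty)$ satisfy
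\begin{align}
&(A+BK)^{\mathrm T}P(A+BK)\leq\beta P,\label{eq:closed}\\
&A^{\mathrm T}PA\leq\varphi P,\label{eq:open}\\
&(1-\rho)\ln\beta+\rho\ln\varphi<0.\label{eq:balance}
\end{align}
Then, for every $\theta\in\NN$, the zero solution of (\ref{eq:plant}), (\ref{eq:input}), (\ref{eq:trigger}) is almost surely asymptotically stable.
\end{theorem}

\begin{IEEEproof}
Let $\eta(k)\triangleq\beta^k(\varphi/\beta)^{L(k)}$ and $S\triangleq\sum_{k=0}^\infty\eta(k)$. Since $\varphi/\beta>1$, conditions (\ref{eq:ratio}) and (\ref{eq:balance}) give
\begin{align}
\limsup_{k\to\infty}\eta(k)^{1/k}\leq\beta^{1-\rho}\varphi^\rho<1\label{eq:root}
\end{align}
almost surely. By the root test, $S<\infty$ almost surely.

The ratio $\eta(k+1)/\eta(k)$ is $\beta$ if $l(k)=0$ and $\varphi$ if $l(k)=1$. For $\tau_k<t\leq\tau_{k+1}$ we therefore have
\begin{align}
V(x(t))\leq\frac{\eta(k+1)}{\eta(k)}V(x(\tau_k))\leq\eta(k+1)V(x_0).\label{eq:path}
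\end{align}
Indeed, for $t=\tau_k+1$ the first inequality is (\ref{eq:closed}) or (\ref{eq:open}). For larger $t$, the rule (\ref{eq:trigger}) did not fire at $t-1$, so $V(x(t))\leq\beta V(x(\tau_k))$, and the ratio is at least $\beta$. The second inequality follows by induction on $k$, using $\eta(0)=1$ and the case $t=\tau_{k+1}$.

The intervals $(\tau_k,\tau_{k+1}]$ partition $\NN$, and each contains at most $\theta$ integers. Summing (\ref{eq:path}) and adding the term $t=0$ gives $\sum_tV(x(t))\leq\theta SV(x_0)$, and hence
\begin{align}
\sum_{t=0}^\infty\|x(t)\|^2\leq\theta\nu S\|x_0\|^2.\label{eq:energy}
\end{align}
The terms of a convergent series tend to zero, so $x(t)\to0$ almost surely. No term exceeds the sum, so for $\|x_0\|<\delta$,
\begin{align*}
\PP\big[\sup_{t\in\NN_0}\|x(t)\|>\epsilon\big]\leq\PP\Big[S>\frac{\epsilon^2}{\theta\nu\delta^2}\Big].
\end{align*}
The right-hand side does not depend on $x_0$ and tends to $\PP[S=\infty]=0$ as $\delta\downarrow0$. This proves (\ref{eq:stable}).
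\end{IEEEproof}

\subsection{Consequences of the Proof}

Inequality (\ref{eq:energy}) shows that almost every trajectory is square summable. Two more facts can be read off under the hypotheses of Theorem~\ref{thm:main}.

\begin{remark}
The radius $\delta$ can be chosen independently of $\theta$, as it is in \cite{source}. Indeed, (\ref{eq:path}) gives $\|x(t)\|^2\leq\nu S\|x_0\|^2$ for each $t$, so $\theta$ may be deleted from the last display of the proof.
\end{remark}

\begin{remark}\label{rem:rate}
The convergence is exponential. Let $\beta^{1-\rho}\varphi^\rho<\lambda<1$. By (\ref{eq:root}), almost surely $\eta(k)\leq\lambda^k$ for all large $k$. Since $t\leq(k+1)\theta$ in (\ref{eq:path}), we get $V(x(t))\leq\lambda^{t/\theta}V(x_0)$ for all large $t$. Thus, almost surely,
\begin{align*}
\limsup_{t\to\infty}\|x(t)\|^{1/t}\leq(\beta^{1-\rho}\varphi^\rho)^{1/(2\theta)}.
\end{align*}
\end{remark}

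\section{Attackers Who Know the Initial State}\label{sec:attacker}

If an attacker reads the state, the distribution of the losses may vary with $x_0$. Inequalities (\ref{eq:path}) and (\ref{eq:energy}) hold for every loss sequence. Convergence and Remark~\ref{rem:rate} therefore remain valid as long as (\ref{eq:ratio}) holds for each $x_0$. Stability, however, can be lost.

\begin{example}\label{ex:counter}
Take $A=2$, $B=P=1$, $K=-7/4$, $\beta=1/16$, $\varphi=4$, and $\theta=1$. For $x_0\neq0$, let the attacker block every attempt until $|x(t)|>1$ for the first time, and none from then on. There are no other losses. For each $x_0$ the sequence $L(k)$ is bounded, so (\ref{eq:ratio}) and (\ref{eq:closed})--(\ref{eq:balance}) hold with $\rho=0$. Yet $\sup_t|x(t)|>1$ for every $x_0\neq0$, and (\ref{eq:stable}) fails for $\epsilon=1$ and $\bar p=1/2$.
\end{example}

A tail bound that is uniform in $x_0$ excludes this behavior. For this extension we use a quantitative form of the cutoff argument of \cite{source}.

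\begin{proposition}\label{prop:uniform}
Let $\rho\in[0,1]$, and let $K,P,\beta,\varphi$ be as in Theorem~\ref{thm:main}, satisfying (\ref{eq:closed})--(\ref{eq:balance}). Allow the loss process to depend on $x_0$. Suppose that $\PP[L(k)>\rho k]\leq\psi_k$ for all $k\in\NN$ and all $x_0$, where $\{\psi_k\}$ is a fixed summable sequence. Then the zero solution of (\ref{eq:plant}), (\ref{eq:input}), (\ref{eq:trigger}) is almost surely asymptotically stable.
\end{proposition}

\begin{IEEEproof}
The Borel--Cantelli lemma gives (\ref{eq:ratio}) for each $x_0$, and convergence follows from (\ref{eq:root}) and (\ref{eq:energy}). Choose $N\in\NN$ with $\sum_{k>N}\psi_k<\bar p$. We have $\eta(k)\leq\varphi^N$ if $k\leq N$, and $\eta(k)\leq1$ if $L(k)\leq\rho k$. Hence (\ref{eq:path}) implies
\begin{align*}
\PP\big[\sup_{t\in\NN_0}\|x(t)\|^2>\nu\varphi^N\|x_0\|^2\big]\leq\sum_{k>N}\psi_k<\bar p,
\end{align*}
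and (\ref{eq:stable}) holds with $\delta=\epsilon(\nu\varphi^N)^{-1/2}$.
\end{IEEEproof}

For the model (\ref{eq:combined}), (\ref{eq:budget}) with fixed $p_1$, $\kappa$, and $\tau$, Proposition~\ref{prop:loss} supplies such a sequence whenever $p_1+1/\tau<\rho\leq1$, whatever information the attacker uses.

\section{Numerical Example}\label{sec:example}

We return to the last design in Example~2 of \cite{source}, where $A=2$, $B=P=1$, $K=-1.9$, $\beta=0.01$, $\varphi=4$, and $\theta=1$. Conditions (\ref{eq:closed}) and (\ref{eq:open}) hold with equality. The random losses have $p_1=0.41$, and the attacks obey (\ref{eq:budget}) with $\kappa=0$ and $\tau=3$.

With $\rM=1/3$, the first term on the right of (\ref{eq:tail}) vanishes. The general case of Proposition~\ref{prop:loss}, with $\rho_*=223/300$ and $s=1/300$, gives
\begin{align*}
\PP[L(k)>3k/4]\leq e^{1-k/90000},\quad k\in\NN.
\end{align*}
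For $\rho=3/4$ we have $\beta^{1-\rho}\varphi^\rho=0.64^{1/4}<1$. By Proposition~\ref{prop:uniform}, the loop is almost surely asymptotically stable against every attacker with this budget, including the state-dependent one simulated in \cite{source}. By Remark~\ref{rem:rate}, $\limsup_t|x(t)|^{1/t}\leq0.64^{1/8}<0.95$ almost surely.

\section{Conclusion}\label{sec:conclusion}

We proved the stability theorem of \cite{source} under its original hypotheses by summing the product bound on the Lyapunov-like function. The root test makes the sum finite, and the single inequality (\ref{eq:energy}) then gives both stability and convergence. One exponential moment estimate provides the failure ratio for the combined loss models of \cite{source}. When the losses vary with the initial state, the criterion remains valid under a summable tail bound that is uniform in that state.

\end{document}
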